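# Bernstein–von Mises Theorems for Image Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A star-shaped region in $\mathbb R^d$ is observed through $n$ independent, uniformly placed pixels. Their intensities follow an exponential family, with unknown parameters inside and outside the region. The model is not locally asymptotically normal in the boundary, yet we show that the posterior has a Gaussian limit. The prior is a Gaussian series of about $n^\beta$ spherical harmonics for the $d$th power of the radius, conditioned to keep the boundary between two fixed spheres. Suppose that the true boundary has smoothness $\alpha>d-1$ and that $(2d-2)/(2\alpha+d-1)<\beta<2/3$. Then the centered posterior of the boundary, on the scale $n^{\beta/2-1}$, converges to white noise in negative Sobolev norms, jointly with an efficient normal limit for the intensity parameters. Credible intervals for the volume therefore have asymptotically exact coverage. This prior undersmooths, and its rate is not minimax. For an adaptive prior with a random number of terms, we answer a question of Li and Ghosal: the Bernstein–von Mises theorem for the intensity parameters holds if $\alpha>d-1$, while for every $\alpha\le d-1$ even root-$n$ contraction can fail.

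## 1. Introduction

An image is often segmented in order to measure something, such as the volume of a tumor or the area of a lake, and the measurement needs an error bar. In the standard model, the intensity $Y_i$ at location $X_i\in\mathbb R^d$ has density
$$
f(\cdot;\xi)\ \text{ if }X_i\in\Gamma,\qquad f(\cdot;\rho)\ \text{ if }X_i\notin\Gamma, \tag{1.1}
$$
where $\Gamma$, $\xi$ and $\rho$ are unknown. A posterior distribution supplies error bars for all features of $\Gamma$ at once. We ask whether they are valid under repeated sampling.

Minimax rates for $\Gamma$ are classical [10, 12]. Li and Ghosal [11] showed that random series and Gaussian process priors attain them adaptively, up to logarithms. They named joint inference as one of their goals and illustrated it numerically. In their Remark 3.2 they suggested that the posterior of $(\xi,\rho)$ might contract at rate $n^{-1/2}$, through a Bernstein–von Mises theorem. Later results for Gibbs posteriors [16] and neural networks [9] also concern rates. Frequentist confidence sets for a jump curve, based on kernel estimators, appear in [2].

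The difficulty is that (1.1) is not regular. The squared Hellinger distance grows linearly when the boundary is displaced, so the Fisher information is infinite in every direction. For a single change point the posterior has a random, non-Gaussian limiting shape [5, 8].

The closest earlier work is that of Reiß and Schmidt-Hieber [14] on noiseless support boundaries in the plane, which builds on the frequentist theory of [15]. They obtain a normal posterior limit and valid intervals for the integral of the boundary when both the prior and the truth are piecewise constant. They also show that coverage tends to zero for a linear truth and a histogram prior with $o(n^{4/7})$ bins. Their analysis uses an explicit description of the posterior. With noise and a global basis, no such description is available, and the posterior is neither a product nor log-concave.

The paper makes three contributions.

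The first is a Bernstein–von Mises theorem for the boundary in every dimension (Theorem 3.1). For smoothness $\alpha>d-1$ and an undersmoothing Gaussian series prior, the posterior converges to white noise, and the sampling error of its center has the same limit. As in Castillo and Nickl [3], convergence takes place in a negative Sobolev space. Credible sets in that space, and credible intervals for the volume and other moments of $\Gamma$, are asymptotically exact confidence sets.

The second is a sharp answer to the question about $(\xi,\rho)$. Under an adaptive series prior, the suggested theorem holds for $\alpha>d-1$ and fails for some boundary of each smoothness $\alpha\le d-1$ (Corollary 3.4).

The third is the method, which uses neither a likelihood expansion nor decay of posterior correlations. Thinning the pixels by a factor $\chi(u)$ in direction $u$ is statistically equivalent to multiplying the boundary by $\chi(u)$. Thinning gives an upper bound on the posterior variance. Multiplication gives a submodel, and hence a lower bound. The two bounds agree, and this forces a linear functional to be nearly a sum of independent terms. Comparison of relaxed and constrained local problems is familiar from stochastic homogenization [1]. We also use Pitman's theory of location families [7, 13] and the strip correction of Korostelev and Tsybakov [10, Ch. 8].

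Our priors are the series priors of [11] with two changes: the series models the $d$th power of the radius, and it is conditioned to a fixed range. We treat the completely random design, exponential families, and compactly supported priors on $(\xi,\rho)$. Theorem 3.1 does not cover adaptive priors, rescaled Gaussian processes, or the coverage of uniform bands. Its rate for the volume can be made arbitrarily close in exponent to $n^{-2\alpha/(2\alpha+d-1)}$. This is slower than the rate $n^{-(2\alpha+d-1)/(2\alpha+2d-2)}$ of the strip-corrected estimator.

Section 2 gives the notation and Section 3 the main results. Section 4 studies the location experiment behind them. Proofs are in Section 5, and Section 6 collects facts about spherical polynomials.

## 2. Model and Notations

The pairs $(X_i,Y_i)$, $i\le n$, are independent and follow (1.1), with $X_i$ uniform on $T=[-1/2,1/2]^d$. Put $D=d-1$, and let $\mu$ be the uniform probability measure on the unit sphere $\mathbb S$. We use the coordinates
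$$u=x/|x|,\qquad v=c_d|x|^d,$$
where $c_d$ is the volume of the unit ball. Lebesgue measure $\lambda$ then equals $\mu(du)\,dv$. A region that is star-shaped about the origin, with radius function $\gamma$, is $\Gamma_g=\{v\le g(u)\}$ with $g=c_d\gamma^d$. Thus $\lambda(\Gamma_g)=\int g\,d\mu$ and $\lambda(\Gamma_g\triangle\Gamma_{g'})=\|g-g'\|_1$.

Let $(e_i)$ be an orthonormal basis of $L_2(\mu)$ consisting of spherical harmonics, with degrees $k_i$. Let $V_K$ be the span of those of degree at most $K$, and $P_K$ the orthogonal projection onto it. Then $\dim V_K\asymp K^D$. For $d=2$ these are the trigonometric polynomials. We write $g\in\mathcal C^\alpha$ if $\inf_{p\in V_K}\|g-p\|_\infty=O(K^{-\alpha})$. This Hölder–Zygmund class contains all $\alpha$-Hölder functions [4, Ch. 4].

Fix $s>D/2$, and let $H^{-s}$ be the Hilbert space with norm
$$\|g\|_{-s}^2=\sum_i(1+k_i)^{-2s}\langle g,e_i\rangle^2 .$$
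White noise is its random element $\mathbb W=\sum_i\zeta_ie_i$, where the $\zeta_i$ are independent $N(0,1)$.

Write $\eta=(\xi,\rho)$. True values carry the subscript $0$, and $f_1=f(\cdot;\xi_0)$, $f_2=f(\cdot;\rho_0)$. We assume the following throughout.

- **(A)** $f(y;\phi)=\exp\{\phi^T\tau(y)-B(\phi)\}$ is a minimal exponential family with respect to a measure $\nu$, with open natural parameter space $\Theta\subset\mathbb R^p$, and $\xi_0\ne\rho_0$.
- **(B)** The prior on $\eta$ has compact support in $\Theta^2$ and a bounded density, which is continuous and positive at $\eta_0$.
- **(C)** There are constants with $0<\underline g<\min g_0\le\max g_0<\overline g<c_d2^{-d}$. The prior on $g$ is independent of $\eta$ and supported by $\mathcal G=\{\underline g\le g\le\overline g\}$.

The *series prior* $\Pi_K$ is the law of $\sum_{k_i\le K}\zeta_ie_i$ conditioned on $\mathcal G$. The information matrix for $\eta$ when the boundary is known is
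$$I=\operatorname{diag}\{\lambda(\Gamma_0)B''(\xi_0),\ (1-\lambda(\Gamma_0))B''(\rho_0)\}.$$

We write $\Pi_n$ for the posterior, $\operatorname{osc}_Qb=\sup_Qb-\inf_Qb$, and $\|\psi\|_{\rm Lip}$ for the supremum norm plus the Lipschitz constant. The constants $c,C$ may change from line to line. The symbol $O(K^{-\infty})$ means $O(K^{-M})$ for every $M$. Weak convergence is metrized by the bounded Lipschitz distance.

## 3. Posterior limit theorems

### 3.1. Joint limit for the boundary and the intensities

**Theorem 3.1.** *Assume (A)–(C) and $g_0\in\mathcal C^\alpha$ with $\alpha>D$. Use the prior $\Pi_K$, where*
$$K^D\asymp n^\beta,\qquad \frac{2D}{2\alpha+D}<\beta<\frac23,$$
*and put $\epsilon_n=K^{D/2}/n$. There are a constant $\sigma\in(0,\infty)$, depending only on $d,f_1,f_2$, and estimators $(\hat\eta,\hat g)$ with the following properties. Let $\mathcal N$ be the product of $N(0,I^{-1})$ and the law of $\sigma\mathbb W$ on $\mathbb R^{2p}\times H^{-s}$.*

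*(i) The posterior law of $(\sqrt n(\eta-\hat\eta),\,(g-\hat g)/\epsilon_n)$ converges weakly to $\mathcal N$ in probability.*

*(ii) The vector $(\sqrt n(\hat\eta-\eta_0),\,(\hat g-g_0)/\epsilon_n)$ converges in distribution to $\mathcal N$.*

*(iii) For some $C$, $\Pi_n(\|g-g_0\|_\infty>CK^D\log n/n)\to0$ in probability.*

**Corollary 3.2.** *Under these conditions, let $F$ be a smooth function on $T$ that does not vanish identically on $\partial\Gamma_0$. The equal-tailed $(1-q)$-credible interval for $\int_\Gamma F\,d\lambda$ has coverage tending to $1-q$. Its length is*
$$(2+o_P(1))\,z_{1-q/2}\,\sigma\|\psi\|_2\,\epsilon_n,\qquad \psi(u)=F(\gamma_0(u)u),$$
*where $z_{1-q/2}$ is the normal quantile. The $(1-q)$-credible ball about $\hat g$ in $H^{-s}$ also has coverage tending to $1-q$.*

Taking $F=1$ gives the volume. The intervals have length $o_P(n^{-2/3})$. We have no closed form for $\sigma$, but none is needed to compute them.

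### 3.2. The intensities under rate-optimal priors

The next theorem concerns general priors. Let $r_n\to0$ and $nr_n\ge\log n$. Suppose that
$$
\Pi(\|g-g_0\|_1\le Cr_n)\ge e^{-Cnr_n},\qquad \Pi_n(\|g-g_0\|_1>M_nr_n)\xrightarrow{P}0 \tag{3.1}
$$
for some $C$ and every $M_n\to\infty$. These correspond to the prior mass condition and the conclusion of [11, Theorem 3.1].

**Theorem 3.3.** *Assume (A)–(C) and (3.1).*

*(i) If $r_n=o(n^{-1/2})$, the posterior of $\eta$ is within $o_P(1)$ in total variation of $N(\hat\eta_0,(nI)^{-1})$. Here $\hat\eta_0$ is the maximum likelihood estimator with $\Gamma_0$ known.*

*(ii) Suppose that $\Pi_n(V_{K_n})\to1$ in probability, and let $E_n=\inf\{\|g-g_0\|_1:g\in V_{K_n}\cap\mathcal G\}$. If $nE_n/(K_n^D+\sqrt n)\to\infty$, then $\Pi_n(\|\eta-\eta_0\|\le cE_n)\to0$ in probability for some $c>0$.*

**Corollary 3.4.** *Assume (A)–(C). Let $\Pi(K=k)\propto\exp(-k^D\log k)$ for $k\ge1$, and $g\mid K\sim\Pi_K$. If $g_0\in\mathcal C^\alpha$ with $\alpha>D$, the conclusion of Theorem 3.3(i) holds. For each $0<\alpha\le D$ there are $g_0\in\mathcal C^\alpha$ and $c>0$ such that*
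$$\Pi_n\big(\|\eta-\eta_0\|\le c(\log n/n)^{\alpha/(\alpha+D)}\big)\xrightarrow{P}0 .$$
*For this $g_0$, the posterior of $\eta$ does not contract at rate $n^{-1/2}$.*

## 4. The location experiment

A *location experiment* consists of a finite measure space $(\Omega,t)$ and a finite-dimensional space $W$ of bounded functions on which $\int|b|\,dt$ is a norm. When the true surface is $h$, we observe a Poisson process $N$ of points $(u,w,y)$, $w\in\mathbb R$, with intensity
$$t(du)\,dw\,\{f_1(y)1(w\le h(u))+f_2(y)1(w>h(u))\}\,\nu(dy).$$
Its law is $\mathrm P_h$. With $z=\log(f_1/f_2)$ and $Q\subset\Omega$, put
$$\ell_Q(b)=\sum_{(u,w,y)\in N,\ u\in Q}z(y)\{1(w\le b(u))-1(w\le h(u))\},\qquad \ell=\ell_\Omega .$$
Then $e^{\ell(b)}=d\mathrm P_b/d\mathrm P_h$.

**Lemma 4.1.** *For bounded $h$ there is a variable $\Xi_Q\ge0$, with $\mathrm P_h(\Xi_Q>x)\le Ce^{-cx}$, such that for all bounded measurable $b$,*
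$$-C\!\int_Q|b-h|\,dt-Ct(Q)\operatorname{osc}_Qb-\Xi_Q\le\ell_Q(b)\le-c\!\int_Q|b-h|\,dt+Ct(Q)\operatorname{osc}_Qb+\Xi_Q .$$
*The constants depend only on $f_1,f_2$.*

From now on $h=0$ unless stated otherwise. Partition $\Omega$ into finitely many sets on which a basis of $W$ has small oscillation. Lemma 4.1 then gives $-C\|b\|-\Xi\le\ell(b)\le-c\|b\|+\Xi$ on $W$, where $\Xi$ has an exponential tail and the constants depend on the experiment. So the flat-prior posterior $\pi(db)\propto e^{\ell(b)}db$ is proper, and all its moments have finite expectation.

Let $m$ be the mean of $\pi$ and $b$ a draw from it. Let $N_b$ be the image of $N$ under $(u,w,y)\mapsto(u,w-b(u),y)$. Let $\mathcal A$ be the $\sigma$-field of events invariant under all these shifts by elements of $W$. A possibly randomized estimator $\hat\theta$ of a linear functional $\theta$ is *equivariant* if replacing $N$ by $N_a$ shifts its conditional law by $-\theta(a)$, for all $a\in W$.

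The next lemma is Pitman's argument in this setting. Part (a) is known in statistical physics as a Nishimori identity.

**Lemma 4.2.**

*(a) $(N_b,-b)$ has the same law as $(N,b)$.*

*(b) The conditional law of $m$ given $\mathcal A$ is the law of $m-b$ under $\pi$.*

*(c) If $\hat\theta$ is equivariant, then $\mathrm E\hat\theta^2=\mathrm E\theta(m)^2+\mathrm E(\hat\theta-\theta(m))^2$ and $\mathrm E\theta(m)^4\le16\,\mathrm E\hat\theta^4$.*

*(d) Multiplying $t$ by a constant divides $m$, in law, by that constant.*

Our main example is $\mathcal E_K=(\mathbb S,K^D\mu,V_K)$. It approximates the pixel model near $g^*\in V_K$ in the coordinates
$$w=nK^{-D}(v-g^*(u)),\qquad b=nK^{-D}(g-g^*). \tag{4.1}$$
In $\mathcal E_K$ define $R_K(\psi)=K^D\,\mathrm E\langle\psi,m\rangle^2$. Note that $R_K^{1/2}$ is a seminorm.

**Lemma 4.3.** *(a) Suppose that $\Omega$ contains a copy of $\mathbb S$ on which $t=\vartheta K^D\mu$ and on which the elements of $W$ belong to $V_K$. Then a posterior draw satisfies $\mathrm P(\vartheta\sup_{\mathbb S}|b|>x)\le CK^De^{-cx}$.*

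*(b) In $\mathcal E_K$, we have $R_K(\psi)\lesssim\|\psi\|_2^2\log K$. If $K^D\mu(A)\ge1$, then $K^{2D}\mathrm E\langle1_A,m\rangle^4\lesssim(\mu(A)\log K)^2$.*

The following comparison is the central step.

**Lemma 4.4.** *There are numbers $\sigma_K^2$ such that, for large $K$, $K/2\le K'\le2K$ and $\|\psi\|_{\rm Lip}\le1$,*
$$R_K(\psi)-CK^{-1/17}\le\sigma_K^2\|\psi\|_2^2\le R_{K'}(\psi)+CK^{-1/17}.$$

The true boundary need not belong to $V_K$. Its approximation error may change the labels of polynomially many pixels, so the two data laws can be nearly singular. The next lemma hides this error behind a small random element of $V_K$.

**Lemma 4.5.** *Fix $\delta>0$. For large $K$ there is a random $a\in V_K$ such that $\int a\,d\mu=0$, $\|a\|_\infty\le1$, $\mathrm E\|K^{D/2}a\|_{-s}^2\to0$, and*
$$\sup_{\|h\|_\infty\le K^{-D/2-\delta}}\|\mathrm E_a\mathrm P_{a+h}-\mathrm E_a\mathrm P_a\|_{\rm TV}\to0 .$$
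*This holds in $\mathcal E_K$. It also holds in the pixel model with coordinates (4.1), when $g^*\in\mathcal G$ and $K^D=o(n)$.*

**Theorem 4.6.** *There is $\sigma\in(0,\infty)$ such that, in $\mathcal E_K$, $K^{D/2}m$ converges in distribution to $\sigma\mathbb W$ in $H^{-s}$. The law of $K^{D/2}(b-m)$ under $\pi$ converges weakly in probability to the same limit.*

## 5. Proofs

We begin with some preliminary estimates. The following result is from [6, Theorem 2.1 and Lemma 8.1]. Let $r_n\to0$ and $nr_n\to\infty$. Suppose that the prior gives mass $e^{-Cnr_n}$ to the set where the first two moments of the log-likelihood ratio are $O(r_n)$. Then the integrated likelihood ratio exceeds $e^{-C'nr_n}$ with probability tending to one. Suppose also that some sieve has Hellinger entropy $O(nr_n)$ at radius $r_n^{1/2}$, and that its complement has prior mass at most $e^{-C''nr_n}$ with $C''$ large. Then the posterior concentrates on the sieve and contracts at Hellinger rate $r_n^{1/2}$.

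Under (A)–(C), these two moments and the squared Hellinger distance are $O(\|\eta-\eta'\|^2+\|g-g'\|_1)$. For the Hellinger distance from the truth, the reverse bound also holds. Indeed, the regions $\{v<\underline g\}$ and $\{v>\overline g\}$ control $\eta-\eta_0$, and for $\eta$ near $\eta_0$ the symmetric difference controls $g-g_0$.

The set $V_K\cap\mathcal G$ has entropy $O(K^D\log n)$ at radius $1/n$. The prior $\Pi_K$ gives mass at least $e^{-CK^D\log n}$ to the uniform ball of that radius about any $g^*\in V_K$ near $g_0$. Hence (3.1) holds for $\Pi_K$ with $r_n=K^D\log n/n\to0$, provided that the truth is within $O(r_n)$ of $V_K$ in uniform norm. These bounds allow the truth to vary with $n$. For the prior of Corollary 3.4 they give
$$\text{(3.1) with }r_n=(\log n/n)^{\alpha/(\alpha+D)},\qquad \Pi_n(V_{K_n})\xrightarrow{P}1\ \text{ with }K_n\asymp r_n^{-1/\alpha}. \tag{5.1}$$

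Define
$$\Delta(g)=\sum_{X_i\in\Gamma_g\triangle\Gamma_0}(1+\|\tau(Y_i)\|).$$
If $\|g-g_0\|_1\le M_n^{1/2}r_n$, Chernoff's bound gives $\mathrm P_{\eta,g}(\Delta(g)>M_nnr_n)\le e^{-cM_nnr_n}$ on the prior support. By Fubini's theorem and the lower bound on the integrated likelihood ratio, (3.1) implies
$$\Pi_n(\Delta(g)>M_nnr_n)\xrightarrow{P}0\quad\text{for all }M_n\to\infty. \tag{5.2}$$
Finally, let $S(g)=(S_1(g),S_2(g))$ be the score for $\eta$ at $\eta_0$ when the region is $\Gamma_g$. Then
$$S(g_0)=O_P(\sqrt n),\qquad\|S(g)-S(g_0)\|\lesssim\Delta(g). \tag{5.3}$$

**Proof of Theorem 3.1.** Choose $g^*\in V_K$ with $\|g^*-g_0\|_\infty\lesssim K^{-\alpha}$ and use the coordinates (4.1). The true surface $h$ satisfies
$$\|h\|_\infty\le CnK^{-D-\alpha}\le K^{-D/2-\delta}$$
for some $\delta>0$ and large $n$, by the lower bound on $\beta$. Put $H=n^{1/3}$. Since $\beta<2/3$,
$$HK^D=o(n),\qquad K^{D/2}=o(H),\qquad K^{2D}(\log n)^4/n=o(H). \tag{5.4}$$
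In this proof $\ell(b)$ is the log-likelihood ratio of $b$ to the surface $0$, at $\eta_0$.

*Step 1: Localization.* We show that $\Pi_n(\|b\|_\infty>H)\to0$ in probability. The argument applies to any sequences $g^*\in V_K$ and $h$ with $\|g^*-g_0\|_\infty\to0$ and $\|h\|_\infty\le K^{-D/2}$.

The marginal posterior density of $b$ is proportional to $1_{\mathcal G}\,e^{-\|g\|_2^2/2}e^{\ell(b)}M(b)$. Here $M(b)$ is the prior average of the likelihood ratio of $(\eta,b)$ to $(\eta_0,b)$. The Gaussian factor is bounded above and below on $\mathcal G$. Integrating over $\|\eta-\eta_0\|\le1/n$ gives $\inf_bM(b)\ge n^{-C}$ with probability tending to one. Strong concavity in $\eta$ gives $\log M(b)\lesssim\|S(g)\|^2/n$. By (5.3) and (5.4), this bound is $o_P(H)$ uniformly on $\{\Delta(g)\le K^D\log^2n\}$. Therefore (5.2) yields
$$\Pi_n(\|b\|_\infty>H)\le o_P(1)+e^{o_P(H)}\,\frac{\int_{\mathcal G,\ \|b\|_\infty>H}e^{\ell(b)}db}{\int_{\|b\|_\infty\le H}e^{\ell(b)}db}.$$

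Resample the intensities of the $O_P(K^{D/2})$ pixels between the surfaces $0$ and $h$, so that the true surface becomes $0$. This changes $\ell$ by $o_P(H)$ uniformly. The ratio above depends only on the pixels in a fixed region of volume less than one. On such a region, the law of the pixel process has bounded density with respect to the Poisson law with the same intensity. Under the Poisson law the ratio is at most $e^{-cH}$ with probability tending to one, by Lemma 4.3(a) and Markov's inequality. This proves the claim.

On $\{\|b\|_\infty\le H\}$ the constraint $\mathcal G$ is inactive, and the prior density is constant up to a factor $1+o(1)$. So $\Pi_n$ is within $o_P(1)$ in total variation of the posterior $\Pi_n^H$ for the flat prior on this set.

*Step 2: The case $h=0$.* Let $\nu_n$ be the posterior of $\eta$ based on the pixels with $|w|>2H$, all of which have known labels. Let $\pi^H$ be proportional to $e^{\ell(b)}$ on $\{\|b\|_\infty\le H\}$, with normalizing constant $Z_H$. Then
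$$\Pi_n^H(d\eta,db)\propto L(\eta,b)\,\nu_n(d\eta)\,\pi^H(db),$$
where $L(\eta,b)$ is the likelihood ratio of $(\eta,b)$ to $(\eta_0,b)$ on the strip $\{|w|\le2H\}$. We claim that
$$\iint|L-1|\,d\nu_n\,d\pi^H\xrightarrow{P}0. \tag{5.5}$$

By strong concavity, $\nu_n\le O_P(1)\nu_n^*$, where $\nu_n^*$ is the deterministic probability measure proportional to $e^{-cn\|\eta-\eta_0\|^2}d\eta$ on the prior support. With $\nu_n^*$ in place of $\nu_n$, the integral depends only on the strip. The strip has volume $o(1)$, so its pixels are within $o(1)$ in total variation of a Poisson process. We may therefore work in $\mathcal E_K$.

The event $G=\{Z_{2H}\le2Z_H\}$ has probability tending to one. If $\|b\|_\infty\le H$, then $Z_{2H}\ge e^{\ell(b)}Z_H(N_b)$. So on $G$,
$$\pi^H(db)\le2\,db/Z_H(N_b).$$
Let $L^\circ(N)$ be the likelihood ratio of $(\eta,0)$ to $(\eta_0,0)$ on $\{|w|\le3H\}$. Points with $|w|>2H$ receive the same label from the surfaces $b$ and $0$. Hence $L(\eta,b)$ is the conditional expectation of $L^\circ(N_b)$ given the strip. Also, $Z_H(N_b)$ is determined by the strip. Jensen's inequality and the change of measure $d\mathrm P_{-b}/d\mathrm P_0=e^{\ell(-b)}$ give
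$$
\begin{aligned}
\mathrm E\Big[1_G\int|L-1|\,d\pi^H\Big]&\le2\int_{\|b\|_\infty\le H}\mathrm E\,\frac{|L^\circ(N_b)-1|}{Z_H(N_b)}\,db\\
&=2\,\mathrm E\Big[|L^\circ(N)-1|\int_{\|b\|_\infty\le H}\frac{e^{\ell(-b)}}{Z_H}\,db\Big]=2\,\mathrm E|L^\circ-1| .
\end{aligned}
$$
By Pinsker's inequality this is $O((HK^D)^{1/2}\|\eta-\eta_0\|)$. Its $\nu_n^*$-integral is $O((HK^D/n)^{1/2})=o(1)$, which proves (5.5).

Thus $\Pi_n$ is within $o_P(1)$ of $\nu_n\otimes\pi^H$. By the parametric Bernstein–von Mises theorem, $\nu_n$ is close to $N(\eta_0+U_n/\sqrt n,(nI)^{-1})$. Here $U_n$ is asymptotically $N(0,I^{-1})$, conditionally on the design and the strip data. In the Poisson coupling, $\pi^H$ is close to $\pi$ by Lemma 4.3(a).

Let $\Psi_n$ be the posterior law of $(\sqrt n(\eta-\eta_0),K^{D/2}b)$. Theorem 4.6 and Lemma 4.3(a) now give
$$\Psi_n\xrightarrow{d}\mathcal N(\cdot-U),\quad U\sim\mathcal N,\qquad\Pi_n(\|b\|_\infty>C\log n)\xrightarrow{P}0. \tag{5.6}$$
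The first statement is convergence in distribution of random probability measures.

*Step 3: General $h$.* Fix a value of the variable $a$ in Lemma 4.5. The posterior for the flat prior on $\{\|b-a\|_\infty\le H\}$, expressed in terms of $b-a$, is a function of three objects:

- the pixels with $|w-a(u)|\le H$, recentered by $a$;
- the unordered intensities below this strip;
- the unordered intensities above it.

Since $\int a\,d\mu=0$, their joint law under $\mathrm P_{a+h}$ does not depend on $a$. Apply Step 1 with $g^*+K^Da/n$ in place of $g^*$. It follows that the law of $\Psi_n$ under $\mathrm P_{a+h}$ is, up to $o(1)$ uniformly in $a$, the law under $\mathrm P_h$ of $\Psi_n$ translated by $(0,K^{D/2}a)$.

This translation tends to zero in probability. So the laws of $\Psi_n$ under $\mathrm P_h$ and under $\mathrm E_a\mathrm P_{a+h}$ are asymptotically equal. The same holds for $\mathrm P_0$ and $\mathrm E_a\mathrm P_a$. Lemma 4.5 therefore transfers the first part of (5.6) to $\mathrm P_h$. The second part transfers in the same way, with a larger $C$, because $\|a\|_\infty\le1$.

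Since $K^{D/2}\|h\|_\infty\to0$, we may replace $g^*$ by $g_0$. This proves (iii). Choose $(\hat\eta,\hat g)$ measurably so that the bounded Lipschitz distance in (i) is within $1/n$ of its infimum. By (5.6) the infimum tends to zero, which gives (i). Translates of $\mathcal N$ converge weakly only if their centers converge. So (5.6) and the Skorokhod representation give (ii). ∎

**Proof of Corollary 3.2.** On $\mathcal G$,
$$\int_{\Gamma_g}F\,d\lambda-\int_{\Gamma_0}F\,d\lambda=\langle\psi,g-g_0\rangle+O(\|g-g_0\|_\infty^2).$$
By Theorem 3.1(iii) and $\beta<2/3$, the remainder is $o(\epsilon_n)$ with posterior probability tending to one. Choose $D/2<s<\alpha$, so that $\langle\psi,\cdot\rangle$ is continuous on $H^{-s}$. The claims follow from (i), (ii) and convergence of quantiles. For the ball, use that the distribution function of $\|\mathbb W\|_{-s}$ is continuous and strictly increasing on $(0,\infty)$. ∎

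**Proof of Theorem 3.3.** Given $g$, the model is a two-sample exponential family. Let $\hat\eta(g)$ be its maximum likelihood estimator. Uniformly over $g$ with $\Delta(g)=o(n)$, Laplace's method shows that $\Pi_n(d\eta\mid g)$ is within $o_P(1)$ in total variation of $N(\hat\eta(g),(nI)^{-1})$. On the same set, with probability tending to one,
$$\|\hat\eta(g)-\hat\eta_0\|\lesssim\Delta(g)/n,\qquad\|\hat\eta(g)-\eta_0\|\asymp\|S(g)\|/n .$$
Part (i) follows from (5.2) with $M_n\to\infty$ slowly.

For (ii), let $g^*$ attain $E_n$, and let $\ell(g)$ be the log-likelihood ratio of $(\eta_0,g)$ to the truth. The proof of Lemma 4.1 also covers independent pixels. Apply it with $t=n\mu$, $b=g-g^*$ and $h=g_0-g^*$, on the partition in (6.1). For small fixed $\varepsilon$, all the surfaces used lie within $T$. We obtain, simultaneously for $g\in V_{K_n}\cap\mathcal G$,
$$\ell(g)\le-cn\|g-g_0\|_1+C\varepsilon n\|g-g^*\|_1+O_P(K_n^D).$$
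Now $\|g-g^*\|_1\le2\|g-g_0\|_1$. So for small $\varepsilon$, with probability tending to one, $\ell(g)\le-cnE_n$ for all these $g$.

When $\Gamma_0$ is replaced by $\Gamma_g$, let $k$ be the change in the number of inside pixels and $x$ the change in their sum of $\tau(Y_i)$. Then $\ell(g)$ is a fixed linear function of $(x,k)$, and
$$S(g)-S(g_0)=\big(x-kB'(\xi_0),\ kB'(\rho_0)-x\big).$$
This linear map of $(x,k)$ is injective because $B'(\xi_0)\ne B'(\rho_0)$. Hence $|\ell(g)|\lesssim\|S(g)-S(g_0)\|$. By (5.3) and $nE_n/\sqrt n\to\infty$, we get $\|S(g)\|\gtrsim nE_n$ for all these $g$. The first paragraph and (5.2) complete the proof. ∎

**Proof of Corollary 3.4.** For $\alpha>D$, combine (5.1) with Theorem 3.3(i). For $\alpha\le D$, take $g_0$ from Proposition 6.4. Then $E_n\gtrsim K_n^{-\alpha}\asymp r_n$. Also $nr_n\asymp K_n^D\log n$ and $r_n\sqrt n\to\infty$, so Theorem 3.3(ii) applies. ∎

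**Proof of Lemma 4.1.** We use only the bound $\mathrm E\exp(\sum F)\le\exp\int(e^F-1)$, where the sum is over the points and the integral is against their intensity. It holds both for Poisson processes and for $n$ independent identically distributed points.

Rescale $w$ so that $t(Q)=1$. For an integer $i$ put $d_i=\int_Q|i-h|\,dt$, so that $d_i\ge|i-\int_Qh\,dt|$. Let $c_1=1-\int\sqrt{f_1f_2}\,d\nu>0$. Then $\mathrm Ee^{\ell_Q(i)/2}\le e^{-c_1d_i}$. Moreover $|z|$ has an exponential moment under $f_1$ and $f_2$. By Chernoff's bound, the inequalities
$$-Cd_i-x\le\ell_Q(i)\le-c_1d_i+x$$
fail with probability at most $2e^{-c(d_i+x)}$. For integers $i<i'$, the inequality
$$\sum_{u\in Q,\ i<w\le i'}|z(y)|\le C(i'-i)+c_1d_i/2+x$$
fails with probability at most $e^{-c(i'-i+d_i+x)}$. These probabilities sum to at most $Ce^{-cx}$. So the least $x\ge0$ for which all the inequalities hold has an exponential tail.

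Given $b$, take $i=\lfloor\inf_Qb\rfloor$ and $i'=\lfloor\sup_Qb\rfloor+1$. The last sum bounds $|\ell_Q(b)-\ell_Q(i)|$. Both $i'-i$ and $|d_i-\int_Q|b-h|\,dt|$ are at most $\operatorname{osc}_Qb+2$. The result follows. ∎

**Proof of Lemma 4.2.** We have $\ell(a;N_b)=\ell(a+b;N)-\ell(b;N)$. Thus $Z=\int e^{\ell}$ satisfies $Z(N_b)=e^{-\ell(b)}Z(N)$, and $m(N_b)=m(N)-b$. For $F\ge0$, a change of measure gives
$$\mathrm E\int F(N_b,-b)\frac{e^{\ell(b)}}{Z(N)}\,db=\int\mathrm E\,\frac{F(N,-b)}{Z(N_{-b})}\,db=\mathrm E\int F(N,-b)\frac{e^{\ell(-b)}}{Z(N)}\,db .$$
Substituting $-b$ for $b$ proves (a).

For bounded invariant $F$ and bounded $G$, part (a) gives $\mathrm E[FG(m)]=\mathrm E[F\int G(m-b)\,d\pi]$. The inner integral is invariant, which proves (b). In particular $\mathrm E(m\mid\mathcal A)=0$.

The identity in (c) follows because $\mathrm E(\hat\theta-\theta(m)\mid N)$ is invariant. By (a) and equivariance, $\hat\theta-\theta(b)$ has the law of $\hat\theta$. Hence $\mathrm E\theta(m)^4\le\mathrm E\theta(b)^4\le16\,\mathrm E\hat\theta^4$. For (d), rescale $w$. ∎

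**Proof of Lemma 4.3.** (a) By rescaling, take $\vartheta=1$. Use the partition in (6.1) with a small fixed $\varepsilon$. Put
$$\Xi=\max_Q\Xi_Q,\qquad \Lambda(N)=\max_Q\sup_{x\in\mathbb R}\ell_Q(x),$$
so that $\Lambda(N)\le\Xi$. Let $|b|$ attain its maximum $M$ over $\mathbb S$ at $u_*\in Q$. Then $\operatorname{osc}_Qb\le\varepsilon M$, and Lemma 4.1 gives
$$\Lambda(N_b)\ge\ell_Q(b-b(u_*))-\ell_Q(b)\ge(c-C\varepsilon)\,t(Q)M-2\Xi .$$
Thus $M\lesssim\Lambda(N_b)+\Xi$. By Lemma 4.2(a), $\Lambda(N_b)$ has the law of $\Lambda(N)$. A union bound over the $O(K^D)$ cells finishes the proof.

(b) Split $N$ at random into two independent halves. Draw $b$ from the posterior of the first half. Choose a bounded function $q(y)$ with mean $1$ under $f_1$ and mean $0$ under $f_2$. With $H=C_1\log K$, define
$$\hat\theta=\langle\psi,b\rangle+2K^{-D}\sum_{|w-b(u)|\le H}\psi(u)\{q(y)-1(w\le b(u))\},$$
where the sum is over the second half. This estimator is equivariant.

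Given $b$, its mean is at most $\|\psi\|_1\|b\|_\infty1(\|b\|_\infty>H)$ in absolute value. By (a), this is negligible when $C_1$ is large. Its conditional variance is $O(HK^{-D}\|\psi\|_2^2)$ and its conditional fourth cumulant is $O(HK^{-3D}\|\psi\|_4^4)$. Apply Lemma 4.2(c). ∎

**Proof of Lemma 4.4.** Put $\varepsilon=K^{-1/8}$ and $r=\varepsilon^2$. Use the chart $\Phi(x)=(x,\sqrt{1-|x|^2})$, in which $\mu$ has density $j(x)=j(0)(1-|x|^2)^{-1/2}$. Choose a smooth $\chi$ with $0\le\chi\le1$, supported in $[-r/2,r/2]^D$ and equal to one on the concentric cube of side $(1-\varepsilon)r$. Its derivatives of order $k$ can be taken to be $O((\varepsilon r)^{-k})$. We also regard $\chi$ as a function on $\mathbb S$.

The *reference experiment* is $(\mathbb S,(K^D\chi+1)\mu,V_K)$. With $m^{\rm ref}$ its posterior mean, define
$$\sigma_K^2=\frac{K^D\,\mathrm E\langle\chi,m^{\rm ref}\rangle^2}{j(0)r^D}.$$

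*Step 1: Thinning.* By Proposition 6.3, there are disjoint rotated copies $A$ of $\Phi([-r/2,r/2]^D)$ that cover all but $O(\varepsilon)$ of $\mathbb S$. Let $u_A$ be their centers and $\chi_A$ the rotated cutoffs. For large $K$,
$$\sum_A(K^D\chi_A+1)\le(1+\varepsilon)K^D .$$
So a process with $t=(1+\varepsilon)K^D\mu$ can be thinned into independent rotated copies of the reference experiment, one for each $A$.

The sum $\sum_A\psi(u_A)\langle\chi_A,m_A^{\rm ref}\rangle$ is an equivariant estimator for the weight $\tilde\psi=\sum_A\psi(u_A)\chi_A$. Its terms are independent and centered. Lemma 4.2(c,d) gives
$$R_K(\tilde\psi)\le\sigma_K^2\{\|\psi\|_2^2+O(\varepsilon)\}. \tag{5.7}$$

*Step 2: Multiplication.* Put
$$\kappa=\frac{(1+\varepsilon)K}{(1-\varepsilon)K'},\qquad G(x)=\Big(\frac K{\kappa K'}\Big)^D\frac{\chi(x)j(x)}{j(\kappa x)} .$$
For $p\in V_K$ define a function $\mathcal Tp$ on $\mathbb S$, zero outside the dilated cube, by
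$$(\mathcal Tp)(\Phi(\kappa x))=G(x)\,p(\Phi(x)). \tag{5.8}$$
On $\{\chi>0\}$, the map $(x,w)\mapsto(\kappa x,G(x)w)$ carries $K^D\chi j\,dx\,dw$ to $K'^Dj\,dx\,dw$. It also carries the graph of $p$ to the graph of $\mathcal Tp$. Observing $\mathcal Tp$ with intensity $K'^D\mu$ is therefore equivalent to observing $p$ with intensity $K^D\chi\mu$. Moreover $K'^D\int\mathcal Tp\,d\mu=K^D\langle\chi,p\rangle$.

Now let $A$ run over a packing by rotated copies of the dilated cube, again covering all but $O(\varepsilon)$ of $\mathbb S$. Let $\mathcal T_A$ be $\mathcal T$ followed by the corresponding rotation. Define a location experiment $\mathcal F$ with parameter $\mathbf p=(p_A)\in\bigoplus_AV_K$. Its base space is a disjoint union of spheres:

- a main sphere, with intensity $K'^D\mu$ and surface $\sum_A\mathcal T_Ap_A$;
- for each $A$, a side sphere with intensity $\mu$ and surface $p_A$.

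By the equivalence just noted, the posterior in $\mathcal F$ is a product of independent copies of the reference posterior.

Let $\bar\psi=\sum_A\psi(u_A)1_A$, and let $\theta$ be the integral of $\bar\psi$ against the main surface. Since $\mu(A)=j(0)r^D(K/K')^D(1+O(\varepsilon))$, we get
$$K'^D\,\mathrm E\,\theta(m_{\mathcal F})^2=\sigma_K^2\{\|\psi\|_2^2+O(\varepsilon)\}. \tag{5.9}$$

*Step 3: Embedding in $V_{K'}$.* Define $\mathcal F'$ and $\theta'$ in the same way, but with main surface $P_{K'}\sum_A\mathcal T_Ap_A$. At the true parameter $0$, the experiments $\mathcal F$ and $\mathcal F'$ can be built on the same Poisson process. By Proposition 6.2 their main surfaces differ by $O(K^{-\infty})\max_A\|p_A\|_\infty$.

Consider a posterior draw from either experiment. Apply Lemma 4.3(a) to the side spheres, with $\vartheta=K^{-D}$. It shows that $\max_A\|p_A\|_\infty$ has moments polynomial in $K$, and exceeds $K^{D+1}$ with probability $O(K^{-\infty})$. By Lemma 4.2(a), the probability that some point lies within vertical distance $K^{-M}$ of the drawn main surface is at most $2K'^DK^{-M}$.

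Hence the set of $\mathbf p$ at which the two likelihoods differ has expected mass $O(K^{-\infty})$ under both posteriors. Conditioned on its complement, the posteriors coincide. Together with the moment bounds and the Cauchy–Schwarz inequality, this gives
$$\mathrm E\|\pi_{\mathcal F}-\pi_{\mathcal F'}\|_{\rm TV}+\mathrm E|\theta(m_{\mathcal F})-\theta'(m_{\mathcal F'})|^4=O(K^{-\infty}). \tag{5.10}$$
The same holds with any weight bounded by one in place of $\bar\psi$.

Let $m$ be the posterior mean in $\mathcal E_{K'}$, computed from the main sphere. Then $\langle\bar\psi,m\rangle$ is an equivariant estimator of $\theta'$ in $\mathcal F'$. By Lemma 4.2(c), (5.9) and (5.10),
$$R_{K'}(\bar\psi)=\sigma_K^2\{\|\psi\|_2^2+O(\varepsilon)\}+K'^D\,\mathrm E\{\langle\bar\psi,m\rangle-\theta'(m_{\mathcal F'})\}^2+O(K^{-\infty}). \tag{5.11}$$

Taking $\psi=1$ and using Lemma 4.3(b) shows that $\sigma_K^2\lesssim\log K$. Both $\tilde\psi$ and $\bar\psi$ are within $O(\varepsilon^{1/2})$ of $\psi$ in $L_2$. By Lemma 4.3(b) and the seminorm property, replacing them by $\psi$ in (5.7) and (5.11) costs $O(\varepsilon^{1/2}\log K)=O(K^{-1/17})$. ∎

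**Proof of Lemma 4.5.** We may assume $\delta\le D/4$. Put $\varrho=K^{\delta/D-1}$ and partition $\mathbb S$ into $O(\varrho^{-D})$ Voronoi cells $Q$ of diameter at most $\varrho$. Choose smooth functions $\omega_Q$ with integral zero, equal to one on $Q$ and supported within distance $3\varrho$ of $Q$. Their derivatives of order $k$ can be taken to be $O(\varrho^{-k})$. With $U_Q$ independent and uniform on $[-1/2,1/2]$, set
$$a^\circ=K^{-\delta}\sum_QU_Q\omega_Q,\qquad a=P_Ka^\circ .$$

Since $K\varrho$ is a positive power of $K$, repeated integration by parts with the Laplacian gives $\|a-a^\circ\|_\infty=O(K^{-\infty})$. Also $\sum_Q\langle\omega_Q,e_i\rangle^2\lesssim\varrho^D$, so $\mathrm E\|K^{D/2}a\|_{-s}^2\lesssim K^{-\delta}$. This proves the first three properties. For the last we may replace $a$ by $a^\circ$, because $\|\mathrm P_b-\mathrm P_{b'}\|_{\rm TV}\le K^D\|b-b'\|_1$.

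Color the cells with a bounded number of colors, so that functions $\omega_Q$ of the same color have disjoint supports. Add $h$ to the surface one color at a time. For one such addition, condition on the locations of all points and on the $U_Q$ of the other colors. The intensities $y$ depend on the surface only through the inside or outside labels of the points. The labels over the support of $\omega_Q$ depend only on $U_Q$. So the squared Hellinger distance between the laws before and after the addition is at most $\sum_QH_Q^2$, where $H_Q$ is the Hellinger distance between the two laws of these labels.

A point with $\omega_Q(u)\ne0$ changes its label when $U_Q$ crosses a threshold. As the locations vary, the thresholds form a Poisson or binomial process. Its intensity on $[-1,1]$ is at most $K^{D-\delta}\|\omega_Q\|_1\lesssim1$. Adding $h1_Q$ moves each threshold by at most $x_0=K^{-D/2}$.

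Let $k$ be the number of thresholds in $[-1,1]$. Let $G$ be the least distance between two points of the list formed by these thresholds and $\pm1/2$. The labels change with probability at most $kx_0$, so $H_Q^2\le2kx_0$. If $G>2x_0$, the order of the list is unchanged. There are then at most $k+1$ label patterns, each has probability at least $G$, and each probability changes by at most $2x_0$. In both cases
$$H_Q^2\le4(k+1)\,x_0\min(1,x_0/G).$$

A union bound over pairs gives $\mathrm E[(k+1)1(G\le x)]\lesssim\min(1,x)$. Therefore $\mathrm EH_Q^2\lesssim K^{-D}\log K$. There are $O(K^{D-\delta})$ cells, so the sum tends to zero. ∎

**Proof of Theorem 4.6.** *Step 1: The variance.* Lemma 4.4 with $\psi=1$, applied in both directions, gives $|\sigma_K^2-\sigma_{K'}^2|\lesssim K^{-1/17}$ for $K\le K'\le2K$. Summing over dyadic scales shows that $\sigma_K^2$ has a finite limit $\sigma^2$, and that
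$$|R_K(\psi)-\sigma^2\|\psi\|_2^2|\lesssim K^{-1/17}\|\psi\|_{\rm Lip}^2 . \tag{5.12}$$

Apply Lemma 4.5 to the constant $h=K^{-D/2-1/40}$. By equivariance and $\int a\,d\mu=0$, the laws of $\langle1,m\rangle$ and $\langle1,m\rangle+h$ are within $o(1)$ in total variation. Hence $\mathrm P(|\langle1,m\rangle|\ge h/2)\ge1/2-o(1)$, and $R_K(1)\gtrsim K^{-1/20}$. By (5.12), this forces $\sigma>0$.

*Step 2: Linear functionals.* Fix $\psi$ with $\|\psi\|_{\rm Lip}\le1$, and take $K'=K$ in the proof of Lemma 4.4. Equations (5.11) and (5.12), with Lemma 4.3(b), imply
$$K^D\,\mathrm E\{\langle\psi,m\rangle-\theta'(m_{\mathcal F'})\}^2\to0. \tag{5.13}$$

Under $\pi_{\mathcal F}$, the variable $K^{D/2}\theta(m_{\mathcal F}-\mathbf p)$ is a sum of independent centered terms, one for each $A$. By Lemma 4.2(b), the expected posterior moments of each term are moments of the corresponding posterior mean. Use (5.10) with weight $1_A$, then Lemma 4.2(c) in $\mathcal F'$, and then Lemma 4.3(b). This shows that the expected fourth moments sum to
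$$O\Big(\sum_A\mu(A)^2\log^2K\Big)=o(1).$$
The posterior variances of the terms are independent random variables. Their sum has mean tending to $\sigma^2\|\psi\|_2^2$ by (5.9), and variance tending to zero by the last display.

By Lyapunov's theorem, the posterior law of the sum converges in probability to $N(0,\sigma^2\|\psi\|_2^2)$. By (5.10) the same holds in $\mathcal F'$. Let $\mathcal A'$ be the invariant $\sigma$-field of $\mathcal F'$. Lemma 4.2(b) gives, for real $x$,
$$\mathrm E\big[\exp\{ixK^{D/2}\theta'(m_{\mathcal F'})\}\mid\mathcal A'\big]\to\exp(-x^2\sigma^2\|\psi\|_2^2/2)\quad\text{in }L_1 .$$

The main surfaces of $\mathcal F'$ belong to $V_K$, so the invariant $\sigma$-field $\mathcal A$ of $\mathcal E_K$ is contained in $\mathcal A'$. By (5.13), the last display therefore holds for $\langle\psi,m\rangle$ given $\mathcal A$. Lemma 4.2(b) and the symmetry of the normal law give the posterior limit. Taking expectations gives the sampling limit. By linearity in $\psi$, all finite-dimensional distributions converge.

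*Step 3: Tightness.* We have $\|e_i\|_{\rm Lip}\lesssim(1+k_i)^{D+1}$. Use (5.12) when $(1+k_i)^{2D+2}\le K^{1/17}$, and Lemma 4.3(b) otherwise. This gives $R_K(e_i)\lesssim\log(2+k_i)$ uniformly in $K$. By Lemma 4.2(b), $R_K(e_i)$ is also the expected posterior variance of $K^{D/2}\langle e_i,b\rangle$. Since $\sum_i(1+k_i)^{-2s}\log(2+k_i)<\infty$, the high coordinates are uniformly negligible in $H^{-s}$ for both laws. ∎

## 6. Spherical polynomials

For $0<\varepsilon\le1$, the Voronoi cells of a maximal separated set partition $\mathbb S$ into $O((K/\varepsilon)^D)$ sets $Q$ of diameter at most $\varepsilon/K$ and measure $\asymp(\varepsilon/K)^D$. For $p\in V_K$,
$$\operatorname{osc}_Qp\le\varepsilon\|p\|_\infty,\qquad\sum_Q\mu(Q)\operatorname{osc}_Qp\le C\varepsilon\|p\|_1 . \tag{6.1}$$
The first bound is Bernstein's inequality on great circles. The second holds because $V_K$ is reproduced by a kernel whose gradient is $O(K^{D+1}(1+K\operatorname{dist})^{-D-1})$; see [4, Sections 2.6 and 5.3].

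The next proposition is a quantitative form of the standard fact that an eigenfunction oscillates locally at the frequency set by its eigenvalue.

**Proposition 6.1.** *Let $0<\varepsilon\le1/4$ and $\omega\ge1/\varepsilon$. Let $a$ be supported in $\{|x|\le\sqrt\varepsilon/4\}$, with derivatives of each order $l\ge0$ bounded by $C_l\omega^l$. Let $Y$ be a spherical harmonic of degree $k$, let $\zeta\in\mathbb R^D$, and put $\Lambda=\max(k,|\zeta|)>0$. If $|k-|\zeta||\ge\varepsilon\Lambda/2$, then for every $M$,*
$$\Big|\int a(x)\,Y(\Phi(x))\,e^{i\zeta\cdot x}\,dx\Big|\lesssim\Big(\frac\omega{\varepsilon\Lambda}\Big)^M\|Y\|_2 .$$
*The constant depends only on $M$, $D$ and the $C_l$.*

*Proof.* The bound is trivial unless $\varepsilon\Lambda\ge8D\omega$, so assume this. Absorbing $1/j$ into $a$, we may integrate against $\mu$. The inverse metric in the chart is $\mathrm{Id}-xx^T$. Put $\lambda_k=k(k+D-1)$ and
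$$q(x)=\lambda_k-|\zeta|^2+(x\cdot\zeta)^2 .$$
On the support of $a$ we have $|q|\ge\varepsilon\Lambda^2/4$. The derivatives of $1/q$ of order $l$ are $O(\varepsilon^{-l-1}\Lambda^{-2})$ there. With $\nabla^2$ the spherical Laplacian,
$$(\nabla^2+\lambda_k)(e^{i\zeta\cdot x}a/q)=e^{i\zeta\cdot x}\{a+\mathcal L(a/q)\}.$$
Here $\mathcal L$ has smooth second-order coefficients of size $O(1)$ and smooth lower-order coefficients of size $O(\Lambda)$.

The left side is orthogonal to $Y$. So we may replace $a$ by $-\mathcal L(a/q)$ in the integral. This new amplitude satisfies the same kind of derivative bounds, multiplied by
$$(\Lambda\omega+\omega^2)/(\varepsilon\Lambda^2)\lesssim\omega/(\varepsilon\Lambda).$$
Repeat the replacement $M$ times. ∎

**Proposition 6.2.** *The map (5.8) satisfies $\|\mathcal Tp-P_{K'}\mathcal Tp\|_\infty=O(K^{-\infty})\|p\|_\infty$ for $p\in V_K$.*

*Proof.* Let $\|p\|_\infty\le1$. Apply Proposition 6.1, with amplitude $G$ and $\omega=\varepsilon^{-3}$, to each harmonic component of $p$. For $|\zeta|\ge(1+\varepsilon)K$ we have $\omega/(\varepsilon|\zeta|)\le|\zeta|^{-1/2}$. So the Fourier transform of $G\cdot(p\circ\Phi)$ is $O(|\zeta|^{-\infty})$ in that range. Dilation by $\kappa$ moves the threshold $(1+\varepsilon)K$ to $(1-\varepsilon)K'$.

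Let $\tilde\chi$ be a smooth cutoff at scale $r$ that equals one on the dilated cube. Fourier inversion gives
$$\mathcal Tp(\Phi(x))=\tilde\chi(x)\int_{|\zeta|\le(1-\varepsilon)K'}c(\zeta)e^{i\zeta\cdot x}\,d\zeta+O(K^{-\infty}),\qquad|c(\zeta)|\lesssim1 .$$
By Proposition 6.1, the first term has coefficient $O(k^{-\infty})$ on each normalized harmonic of degree $k>K'$. The number of these harmonics and their supremum norms grow polynomially in $k$. Finally, $P_{K'}$ has norm $O(K^{D/2})$ on $L_\infty$, which controls the remainder. ∎

**Proposition 6.3.** *For small $r$, there are disjoint rotated copies of $\Phi([-r/2,r/2]^D)$ that cover all but $O(\sqrt r)$ of $\mathbb S$.*

*Proof.* Take the Voronoi cells of a maximal $\sqrt r$-separated set. In the chart centered at each cell, lay a grid of mesh $(1+C\sqrt r)r$. Move the cube to each grid point by the rotation along the connecting great circle. On the cube, this rotation differs from a translation by $O(r^{3/2})$, so the copies are disjoint when $C$ is large. Discard the copies that are not contained in the cell. The cells are convex, with inradius and diameter of order $\sqrt r$. Hence the gaps and the discarded copies each account for a fraction $O(\sqrt r)$. ∎

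**Proposition 6.4.** *For every $\alpha>0$ there is $g_0\in\mathcal C^\alpha$, satisfying the bounds in (C), such that $\|g-g_0\|_1\gtrsim K^{-\alpha}$ for all large $K$ and all $g\in V_K\cap\mathcal G$.*

*Proof.* Fix a nonzero smooth $\chi_0$ supported in $\{|x|\le1/8\}$. Define $F_l(\Phi(x))=\chi_0(x)\cos(4^lx_1)$, extended by zero, and put
$$g_0=(\underline g+\overline g)/2+c\sum_{l\ge1}4^{-l\alpha}F_l$$
with $c$ small. We use Proposition 6.1 with $\varepsilon=1/4$.

If $2\cdot4^l\le K$, then $\|F_l-P_KF_l\|_\infty=O(K^{-\infty})$. The remaining terms of the series sum to $O(K^{-\alpha})$. So $g_0\in\mathcal C^\alpha$.

Now choose $l$ with $2K\le4^l<8K$. For $g\in V_K\cap\mathcal G$, and for constants, the inner product with $F_l$ is $O(K^{-\infty})$. Integration by parts gives the same bound for $\langle F_l,F_{l'}\rangle$, uniformly in $l'\ne l$, while $\|F_l\|_2\asymp1$. Hence
$$\|g_0-g\|_1\gtrsim\langle F_l,g_0-g\rangle\gtrsim K^{-\alpha}.\qquad∎$$
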